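# Nearly Optimal Constraint Aggregation for Nonsmooth Lipschitz Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint aggregation solves a convex program through subproblems in which its $m$ inequalities are replaced by one nonnegative combination. We estimate how many subproblems are needed, in arbitrary dimension, when the constraint functions are convex, possibly nonsmooth, and $L$-Lipschitz in the Euclidean norm on a compact convex set of diameter $D$. The problem is assumed feasible, but no constraint qualification is used.

With a new choice of aggregation coefficients, $N$ subproblems give a point whose objective value does not exceed the optimum and whose largest constraint violation is $O(LD\ln(mN)/N)$. The classical order is $N^{-1/2}$. For $N^2\le m\le e^N$ the new estimate is optimal up to a constant among deterministic methods that observe only the subproblem solutions and the constraint values at them.

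With $N$ projections onto aggregate constraints, a consistent system of inequalities is solved with violation $O(LD\ln^{3/2}(mN)/N^{3/2})$. The exponent $3/2$ is optimal for methods using projections and constraint values, once $m$ is at least of order $N^5$. The coefficients are Gaussian integrals and can be approximated by sampling with polynomially many arithmetic operations.

**Key words:** Nonsmooth optimization, constraint aggregation, surrogate constraints, oracle complexity, decomposition.

## 1 Introduction

This article concerns the convex problem

$$\min f(x) \tag{1.1}$$

$$h_j(x)\le 0,\quad j=1,\dots,m, \tag{1.2}$$

$$x\in X, \tag{1.3}$$

with many variables and many constraints. The functions $f,h_j:\mathbb R^n\to\mathbb R$ are convex, and $X\subset\mathbb R^n$ is convex and compact with diameter at most $D$. Each $h_j$ is $L$-Lipschitz on $X$ in the Euclidean norm $|\cdot|$. The bounds $L$ and $D$ are known. We suppose that the problem is feasible and denote its optimal value by $f^*$. Neither differentiability nor the existence of multipliers is required.

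The aggregation principle of Ermoliev, Kryazhimskii and Ruszczyński [9] reduces (1.1)-(1.3) to subproblems

$$\min\{f(u):\ \langle s^k,h(u)\rangle\le 0,\ u\in X\}, \tag{1.4}$$

where $h=(h_1,\dots,h_m)$ and $s^k$ is a probability vector. A second method of [9] uses the orthogonal projection $\Pi_k$ onto

$$X_k=\{u\in X:\ \langle s^k,h(u)\rangle\le 0\}. \tag{1.5}$$

Linear aggregation preserves structure such as separability, so these subproblems may be much easier than the original problem. The main question is how many of them must be solved.

The estimate of the violation after $N$ subproblems (1.4) obtained in [9] has order $N^{-1/2}$. Exponential weights [2, 18] give $O(LD\sqrt{\ln m/N})$ for the largest violation. Klein and Young [12] showed that this order cannot be improved for large $m$ if only the range of the constraint functions is bounded. The order $1/N$ is attained by methods that add a proximal term to the subproblem; see [17] and, for nonsmooth constraints, [21]. Proximal aggregation was studied in [8], and projections onto surrogate linear inequalities in [20].

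Recent work goes further for linear constraints. A Euclidean-Lipschitz convex function can be minimized over the $\ell_1$-ball at the rate $1/N$, up to logarithms [4, 15, 16]. Applied to the dual problem, the Steiner point argument of [16] gives this rate for (1.4) when the $h_j$ are affine. For linear inequalities on a ball, $N$ matrix-vector products give accuracy $N^{-3/2}$ up to logarithms [11], which is optimal for deterministic methods [14]. These arguments rely on a fixed list of $m$ constraint gradients. A single nonsmooth convex function, in contrast, can have a whole ball of subgradients. For such functions the exponent $3/2$ appears in [5], where it counts passes over the constraints and the subproblems involve exponentiated constraint functions.

We show that both rates hold for all Lipschitz convex constraints, with linear aggregation. Subproblems (1.4) yield a point $\bar x\in X$ such that

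$$f(\bar x)\le f^*,\qquad \max_j h_j(\bar x)\le C\,LD\,\frac{\ln(mN)}{N}.$$

Projections onto (1.5) yield a point $\bar x\in X$ such that

$$\max_j h_j(\bar x)\le C\,LD\,\frac{\ln(mN)\sqrt{\ln N}}{N^{3/2}}.$$

In the second case a Lipschitz objective costs one more logarithmic factor. The constant $C$ is absolute. For nonsmooth constraints, the best earlier orders known to us are $N^{-1/2}$ without a proximal term and $N^{-1}$ with one. Our results concern the number of subproblems: the constant is large, and the computation of $s^k$ is polynomial but expensive.

The proofs split each new vector of constraint values into a least-squares linear prediction and a residual. The second-order error caused by the prediction is removed by Gaussian averaging, together with a choice of the weights of the subproblem solutions at the end of the run. The error caused by the residual is paid for by convexity. If no affine function fits $h_j$ well at the points being averaged, then Jensen's inequality for $h_j$ has a correspondingly large slack.

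Several tools are borrowed. Averaging dual solutions over Gaussian perturbations is the Steiner point construction of [3, 16], and stability under shifts of the perturbation is used in [1]. Quadratic corrections to exponential weights, anticipated terms and mixtures over scales come from online learning [7, 19, 13]. The new elements are the construction of the perturbation from regression residuals and the use of the Jensen slack to pay for it.

Section 2 contains three lemmas. In section 3 we define the aggregation coefficients and prove an inequality from which both rates follow. Sections 4 and 5 apply it to subproblems (1.4) and to projections. Lower bounds are proved in section 6. Section 7 deals with the computation of the coefficients, and section 8 with Lagrangian subproblems and decomposition.

## 2 Smoothing and prediction

Throughout, $T=[3/4,5/4]$, and the square of a vector is taken componentwise. For a finite nonempty index set $J$ and a nonempty convex compact set $K\subset\mathbb R^J$ define

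$$\sigma(z)=\ln\sum_{j\in J}e^{z_j},\qquad \Phi(z)=\min_{y\in K}\sigma(z+y). \tag{2.1}$$

**Lemma 2.1.** *The function $\Phi$ is convex and differentiable. Its gradient $q(z)$ is the probability vector $\nabla\sigma(z+y)$, where $y$ is any minimizer in (2.1). Moreover:*

(i) *if $d_j\le1$ for all $j$, then $\Phi(z+d)\le\Phi(z)+\langle q(z),d+d^2\rangle$;*

(ii) *if $d$ is an integrable random vector with $\mathbb Ee^{d_j}\le1$ for all $j$, then $\mathbb E\Phi(z+d)\le\Phi(z)$.*

**Proof.** Partial minimization preserves convexity. Let $y$ be a minimizer at $z$ and $q=\nabla\sigma(z+y)$. Using the same $y$ at $z+d$ gives

$$\Phi(z+d)\le\Phi(z)+\ln\sum_j q_je^{d_j}.$$

Equality holds at $d=0$, where the right side has gradient $q$. So $q$ is the only subgradient of $\Phi$ at $z$. Assertion (i) follows from $\ln(1+\tau)\le\tau$ and from $e^\tau\le1+\tau+\tau^2$ for $\tau\le1$. Assertion (ii) follows from the concavity of the logarithm. □

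A step along a vector $b$ normally produces a second-order error in $\Phi$. The next lemma shows that if the steplength may depend on a Gaussian perturbation, only the part of $b$ not covered by the perturbation needs a correction.

**Lemma 2.2.** *Let $N\ge3$ and $z=\bar z+Ag$, where $g$ is a standard Gaussian vector. Let $b=A\omega+r$, where $\bar z,A,\omega,r$ are deterministic and*

$$\|b\|_\infty\le1,\qquad \|r\|_\infty\le\frac1{30},\qquad |\omega|^2\le\frac1{900\ln N}.$$

*Then*

$$\mathbb E\min_{t\in T}\Phi(z+tb-10r^2)\le\mathbb E\Phi(z)+\langle\mathbb Eq(z),b\rangle+\frac1N.$$

**Proof.** Put $Y(z)=\langle q(z),b\rangle$ and $d=\frac52A\omega$. For fixed $z$ the function

$$B(y)=\Phi(z+y)-\Phi(z)-\langle q(z),y\rangle$$

is convex and nonnegative, and $B(0)=0$. By Lemma 2.1(i), $B(y)\le\langle q(z),y^2\rangle$ when $\|y\|_\infty\le1$. Take $t=3/4$ if $Y(z)\ge0$ and $t=5/4$ otherwise. Then

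$$\Phi(z+tb-10r^2)-\Phi(z)=Y(z)-\tfrac14|Y(z)|-10\langle q(z),r^2\rangle+B(tb-10r^2). \tag{2.2}$$

The point $2tA\omega$ lies on the segment $[0,d]$, and $|2tr_j-20r_j^2|\le\frac{19}6|r_j|$. Hence

$$B(tb-10r^2)\le\tfrac12B(2tA\omega)+\tfrac12B(2tr-20r^2)\le\tfrac12B(d)+6\langle q(z),r^2\rangle.$$

Since $d+\frac52r=\frac52b$, the gradient inequality for $B$ at $d$ gives

$$B(d)\le B(-\tfrac52r)+\tfrac52\langle\nabla B(d),b\rangle\le\tfrac{25}4\langle q(z),r^2\rangle+\tfrac52\big(Y(z+d)-Y(z)\big).$$

We substitute these estimates into (2.2). As $6+\frac{25}8<10$, we obtain

$$\Phi(z+tb-10r^2)-\Phi(z)\le Y(z)-\tfrac14|Y(z)|+\tfrac54\big(Y(z+d)-Y(z)\big). \tag{2.3}$$

Passing from $z$ to $z+d$ shifts $g$ by $\beta=\frac52\omega$, and $|\beta|^2\le1/(144\ln N)$. Therefore

$$\mathbb EY(z+d)=\mathbb E[\rho\,Y(z)],\qquad \rho=\exp\big(\langle\beta,g\rangle-\tfrac12|\beta|^2\big).$$

If $|\langle\beta,g\rangle|\le1/6$, then $|\rho-1|\le1/5$. By the Gaussian tail bound, the opposite event has probability at most $2N^{-2}$. We also have $|Y|\le1$ and $\mathbb E(\rho-1)^2=e^{|\beta|^2}-1\le1/100$. The Cauchy-Schwarz inequality on the exceptional event yields

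$$\mathbb E\big[Y(z+d)-Y(z)\big]\le\tfrac15\mathbb E|Y(z)|+\frac{\sqrt2}{10N}.$$

When we take expectations in (2.3), the terms with $\mathbb E|Y(z)|$ cancel and the assertion follows. □

The decomposition $b=A\omega+r$ will come from recursive least squares. The facts we need are classical (see, e.g., [6, Chapter 11]), and we include the short proof.

**Lemma 2.3.** *Let $\lambda>0$, let $\varphi^1,\varphi^2,\dots$ be vectors of norm at most one, and let $v^1,v^2,\dots$ be real numbers. Define*

$$H_k=\lambda I+\sum_{i\le k}\varphi^i(\varphi^i)^{\top},\qquad \gamma^k=H_k^{-1}\varphi^k,\qquad r^k=v^k-\sum_{i<k}\langle\gamma^i,\varphi^k\rangle r^i. \tag{2.4}$$

*Then for every $k$ and every vector $a$,*

$$\sum_{i<k}\langle\gamma^i,\varphi^k\rangle^2\le\frac1\lambda, \tag{2.5}$$

$$\sum_{i\le k}(r^i)^2\le\Big(1+\frac1\lambda\Big)\Big(\lambda|a|^2+\sum_{i\le k}(v^i-\langle a,\varphi^i\rangle)^2\Big). \tag{2.6}$$

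**Proof.** Let $\theta_k=1+\langle H_{k-1}^{-1}\varphi^k,\varphi^k\rangle\in[1,1+1/\lambda]$. The Sherman-Morrison formula gives

$$H_{k-1}^{-1}-H_k^{-1}=\theta_k\gamma^k(\gamma^k)^{\top},\qquad 1-\langle\gamma^k,\varphi^k\rangle=1/\theta_k.$$

Summing the first identity, we get $\sum_i\gamma^i(\gamma^i)^{\top}\preceq I/\lambda$. This proves (2.5).

Put $a^k=\sum_{i\le k}r^i\gamma^i$, so that $r^k=v^k-\langle a^{k-1},\varphi^k\rangle$. With $e=a-a^{k-1}$, completing the square gives

$$\begin{aligned}\langle H_{k-1}e,e\rangle+(v^k-\langle a,\varphi^k\rangle)^2&=\langle H_ke,e\rangle-2r^k\langle e,\varphi^k\rangle+(r^k)^2\\&=\langle H_k(a-a^k),a-a^k\rangle+(r^k)^2/\theta_k.\end{aligned}$$

Summation over the steps proves (2.6). □

The vectors $\gamma^k$ do not depend on the numbers $v^k$. For this reason one shift of the perturbation will serve all constraints at once.

## 3 The aggregation rule

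We describe the rule for abstract data. Fix $N\ge3$. At step $k=1,\dots,N$ a vector $c^k\in\mathbb R^m$ is given and the rule produces $s^k$. It then receives $v^k\in\mathbb R^m$ and a vector $\varphi^k$ of a fixed Euclidean space, with

$$\|v^k\|_\infty\le1,\qquad|\varphi^k|\le1. \tag{3.1}$$

Set

$$\eta=\frac1{1600},\qquad\lambda_0=1800\ln N,\qquad\Lambda=\{2^i\lambda_0:\ i=0,\dots,\lceil\log_2N\rceil\}.$$

The set $\Lambda$ has at most $N$ elements, and the largest exceeds $4N$. Every constraint $j$ has one copy $(j,\lambda)$ for each $\lambda\in\Lambda$. A vector in $\mathbb R^m$ is extended to the copies by repeating its components.

Let $\gamma^k_\lambda$ and $r^k_{j\lambda}$ be given by (2.4) for the sequence $v^1_j,v^2_j,\dots$. Define

$$R^k_{j\lambda}=\sum_{i<k}(r^i_{j\lambda})^2,\qquad J_k=\{(j,\lambda):\ R^k_{j\lambda}\le3\lambda\}.$$

The sets $J_k$ decrease with $k$. They are nonempty, since by (2.6) with $a=0$ they contain all copies with the largest $\lambda$. With independent standard Gaussian variables $g_{i\lambda}$ put

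$$z^k_{j\lambda}=\eta\sum_{i<k}r^i_{j\lambda}g_{i\lambda}-11\eta^2R^k_{j\lambda}, \tag{3.2}$$

$$\Phi_k(z)=\min_{t\in T^{k-1}}\ \ln\sum_{(j,\lambda)\in J_k}\exp\Big(z_{j\lambda}+\eta\sum_{i<k}(c^i_j+t_iv^i_j)\Big). \tag{3.3}$$

This function has the form (2.1). The *aggregation coefficients* are

$$s^k_j=\sum_{\lambda:\,(j,\lambda)\in J_k}\mathbb E\,\frac{\partial\Phi_k}{\partial z_{j\lambda}}(z^k+\eta c^k),\qquad j=1,\dots,m. \tag{3.4}$$

They form a probability vector which depends only on $c^k$ and on the data of the earlier steps. The $g_{i\lambda}$ are only variables of integration, so the rule is deterministic and the data do not depend on them.

After step $N$, the *final weights* $t_1,\dots,t_N\in T$ are chosen to attain the minimum in $\Phi_{N+1}(\mathbb Ez^{N+1})$.

**Theorem 3.1.** *For all data satisfying (3.1), every $j$ and every vector $a$ with $|a|\le1$,*

$$\sum_{k=1}^N(c^k_j+t_kv^k_j)\le\sum_{k=1}^N\langle s^k,c^k+v^k\rangle+3250\ln(mN)+\frac1{24}\sum_{k=1}^N\big(v^k_j-\langle a,\varphi^k\rangle\big)^2. \tag{3.5}$$

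**Proof.** Let $\Psi_k=\mathbb E\Phi_k(z^k)$, so that $\Psi_1\le\ln(mN)$. We first show that

$$\Psi_{k+1}\le\Psi_k+\eta\langle s^k,c^k+v^k\rangle+\frac1N. \tag{3.6}$$

The gradient inequality at $z^k+\eta c^k$ and (3.4) give

$$\mathbb E\Phi_k(z^k+\eta c^k)\le\Psi_k+\eta\langle s^k,c^k\rangle. \tag{3.7}$$

We apply Lemma 2.2 on the index set $J_k$, with $z=z^k+\eta c^k$, $b=\eta v^k$, $r=\eta r^k$ and

$$(Ag)_{j\lambda}=\eta\sum_{i<k}r^i_{j\lambda}g_{i\lambda},\qquad\omega_{i\lambda}=\langle\gamma^i_\lambda,\varphi^k\rangle\quad(i<k).$$

The identity $b=A\omega+r$ is the definition of the residuals in (2.4). By (2.5),

$$|\omega|^2\le\sum_{\lambda\in\Lambda}\frac1\lambda\le\frac2{\lambda_0}=\frac1{900\ln N}.$$

For $(j,\lambda)\in J_k$, (2.5) and the Cauchy-Schwarz inequality give $|r^k_{j\lambda}|\le1+(R^k_{j\lambda}/\lambda)^{1/2}\le3$. Thus $\|r\|_\infty\le1/30$ and the lemma applies. Together with (3.7) it yields

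$$\mathbb E\widetilde\Phi\big(z^k-10\eta^2(r^k)^2\big)\le\Psi_k+\eta\langle s^k,c^k+v^k\rangle+\frac1N, \tag{3.8}$$

where $\widetilde\Phi(z)=\min_{t\in T}\Phi_k(z+\eta c^k+t\eta v^k)$ again has the form (2.1).

The vector $z^{k+1}$ is obtained from the argument of $\widetilde\Phi$ in (3.8) by adding

$$d_{j\lambda}=\eta r^k_{j\lambda}g_{k\lambda}-\eta^2(r^k_{j\lambda})^2.$$

This increment is independent of $z^k$ and satisfies $\mathbb E\exp(d_{j\lambda})\le1$. By Lemma 2.1(ii), adding it does not increase the expectation. Finally, $\Phi_{k+1}\le\widetilde\Phi$ because $J_{k+1}\subset J_k$. This proves (3.6).

Summing (3.6) and using the convexity of $\Phi_{N+1}$, we get

$$\Phi_{N+1}(\mathbb Ez^{N+1})\le\ln(mN)+1+\eta\sum_{k=1}^N\langle s^k,c^k+v^k\rangle. \tag{3.9}$$

Now fix $j$ and $a$, and let $Q=\sum_k(v^k_j-\langle a,\varphi^k\rangle)^2\le4N$. Take the smallest $\lambda\in\Lambda$ with $\lambda\ge Q$. Then $\lambda\le\lambda_0+2Q$, and (2.6) gives $R^{N+1}_{j\lambda}\le2\lambda+2\le3\lambda$. So $(j,\lambda)\in J_{N+1}$. Keeping only this term of the sum in (3.3), we obtain

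$$\eta\sum_{k=1}^N(c^k_j+t_kv^k_j)\le\Phi_{N+1}(\mathbb Ez^{N+1})+33\eta^2(\lambda_0+2Q).$$

We insert (3.9) and divide by $\eta$. Inequality (3.5) follows, because $66\eta<1/24$ and

$$1600(\ln(mN)+1)+33\eta\lambda_0\le3238\ln(mN). \qquad\square$$

## 4 The basic procedure

Let $x^0\in X$ be a point at which $h$ is known, for instance the solution of one preliminary subproblem. A constraint with $h_j(x^0)<-LD$ holds on all of $X$, and we delete it. If none remains, the problem has no constraints to aggregate. Since the problem is feasible, we may therefore assume from now on that

$$-2LD\le h_j(x)\le LD,\qquad x\in X,\quad j=1,\dots,m. \tag{4.1}$$

For every $\bar x\in X$ and every $j$ there is a vector $\xi$ such that

$$|\xi|\le L,\qquad h_j(u)\ge h_j(\bar x)+\langle\xi,u-\bar x\rangle\quad\text{for all }u\in X. \tag{4.2}$$

Indeed, one can take a subgradient of the convex $L$-Lipschitz function $\min_{y\in X}[h_j(y)+L|\cdot-y|]$, which equals $h_j$ on $X$.

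For $k=1,\dots,N$ the procedure computes $s^k$ from (3.4) with $c^k=0$, finds any solution $u^k$ of (1.4), and records

$$v^k=\frac{h(u^k)}{5LD},\qquad\varphi^k=\frac1{\sqrt2}\Big(\frac{u^k-x^0}D,\,1\Big). \tag{4.3}$$

Its output is formed with the final weights:

$$\bar x=\sum_{k=1}^Nt_ku^k\Big/\sum_{k=1}^Nt_k. \tag{4.4}$$

In the next two theorems $C=23000$. With a view to section 7, their proofs use the aggregate inequality only in the weaker form

$$\langle s^k,h(u^k)\rangle\le2LD/N^2. \tag{4.5}$$

**Theorem 4.1.** *Under the assumptions of section 1, for every $N\ge3$ the point (4.4) belongs to $X$ and satisfies*

$$f(\bar x)\le f^*,\qquad\max_jh_j(\bar x)\le C\,LD\,\frac{\ln(mN)}N.$$

**Proof.** Each subproblem is a relaxation of (1.1)-(1.3), so $f(u^k)\le f^*$. By convexity, $\bar x\in X$ and $f(\bar x)\le f^*$.

After translation and scaling we have $x^0=0$, $D=1$ and $L=1/5$. Then $v^k=h(u^k)$, and (3.1) holds. Fix $j$, take $\xi$ from (4.2), and put

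$$l(u)=h_j(\bar x)+\langle\xi,u-\bar x\rangle,\qquad\Delta_k=h_j(u^k)-l(u^k)\in[0,2/5].$$

By (4.1), $|l(0)|\le3/5$. Hence $a=\sqrt2\,(\xi,l(0))$ has norm at most one, and $\langle a,\varphi^k\rangle=l(u^k)$. Theorem 3.1 holds for all $a$ simultaneously, so it applies to this one. With (4.5) it gives

$$\sum_kt_kh_j(u^k)\le1+3250\ln(mN)+\frac1{24}\sum_k\Delta_k^2.$$

On the other hand, $l$ is affine and $l(\bar x)=h_j(\bar x)$, so

$$\sum_kt_kh_j(u^k)=h_j(\bar x)\sum_kt_k+\sum_kt_k\Delta_k.$$

The last sum is the slack in Jensen's inequality. It absorbs the quadratic term, because $t_k\Delta_k\ge\Delta_k^2/24$. Consequently,

$$h_j(\bar x)\sum_kt_k\le3251\ln(mN).$$

It remains to use $\sum_kt_k\ge3N/4$ and to multiply by $5LD$. □

## 5 The projection method

We now consider the consistent system (1.2)-(1.3), without an objective, and generate the points by

$$u^0=x^0,\qquad u^k=\Pi_k(u^{k-1}),\quad k=1,\dots,N. \tag{5.1}$$

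Every solution $x^*$ belongs to $X_k$, so $|u^k-x^*|^2\le|u^{k-1}-x^*|^2-|u^k-u^{k-1}|^2$. For any choice of the coefficients, therefore,

$$\sum_{k=1}^N|u^k-u^{k-1}|^2\le D^2. \tag{5.2}$$

Thus most steps are short, and $h(u^{k-1})$ is a good forecast of $h(u^k)$. We give this forecast to the rule as $c^k$ and apply the regression to the magnified differences.

Let $N\ge50$, $W=\sqrt{N/(12\ln N)}\ge1$ and $w_0=0$. Step $k$ is as follows.

1. Set $\bar w_k=\min(W,\,2w_{k-1}+1/N)$. Compute $s^k$ from (3.4) with $\bar w_kh(u^{k-1})/(LD)$ in place of $c^k$.
2. Find $u^k$ from (5.1). If $|u^k-u^{k-1}|\le D/W$, call the step *short* and set $w_k=\bar w_k$. Otherwise call it *long* and set $w_k=0$.
3. Record

$$c^k=\frac{w_kh(u^{k-1})}{LD},\qquad v^k=\frac{w_k\big(h(u^k)-h(u^{k-1})\big)}{LD},\qquad\varphi^k=\frac{w_k(u^k-u^{k-1})}D. \tag{5.3}$$

With the final weights $t_k$, and with $w_{N+1}=0$ and $t_0=t_{N+1}=1$, the output is

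$$\bar x=\sum_{k=0}^Np_ku^k\Big/\sum_{k=0}^Np_k,\qquad p_k=\frac1N+t_kw_k+(1-t_{k+1})w_{k+1}. \tag{5.4}$$

**Theorem 5.1.** *Under the assumptions of section 1, for every $N\ge50$ the point (5.4) belongs to $X$ and satisfies*

$$\max_jh_j(\bar x)\le C\,LD\,\frac{\ln(mN)\sqrt{\ln N}}{N^{3/2}}.$$

**Proof.** We scale the problem so that $L=D=1$. From $w_{k+1}\le2w_k+1/N$ we get

$$p_k\ge\frac1N+\frac34w_k-\frac14w_{k+1}\ge\frac{w_k}4+\frac3{4N}\ge\frac{w_k+w_{k+1}}{12}. \tag{5.5}$$

In particular $p_k>0$, so $\bar x\in X$.

Next we estimate $P=\sum_kp_k$. By (5.2) there are at most $W^2$ long steps. The short steps therefore form at most $W^2+1\le2W^2$ consecutive runs. The $i$-th step of a run has weight $\min(W,(2^i-1)/N)$. So at most $\log_2(NW+1)\le\frac52\ln N$ steps of each run have weight less than $W$. Altogether, at most $W^2+5W^2\ln N\le N/2$ steps have $w_k<W$, and

$$P\ge\sum_kw_k\ge NW/2. \tag{5.6}$$

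The data (5.3) satisfy (3.1). At a short step, the coefficients used in the projection are those which the rule assigns to the recorded data, and

$$\langle s^k,c^k+v^k\rangle=w_k\langle s^k,h(u^k)\rangle\le2W/N^2.$$

At a long step $c^k+v^k=0$, so the corresponding term of (3.5) vanishes whatever the coefficients are. The first sum on the right side of (3.5) is thus at most one.

Fix $j$, take $\xi$ from (4.2), and put $\Delta_k=h_j(u^k)-h_j(\bar x)-\langle\xi,u^k-\bar x\rangle\ge0$. Then

$$v^k_j-\langle\xi,\varphi^k\rangle=w_k(\Delta_k-\Delta_{k-1}).$$

The left side has absolute value at most 2. Using (5.5), we deduce

$$\sum_{k=1}^N\big(v^k_j-\langle\xi,\varphi^k\rangle\big)^2\le2\sum_{k=1}^Nw_k(\Delta_k+\Delta_{k-1})\le24\sum_{k=0}^Np_k\Delta_k. \tag{5.7}$$

By (5.3), (5.4) and (4.1),

$$Ph_j(\bar x)+\sum_{k=0}^Np_k\Delta_k=\sum_{k=0}^Np_kh_j(u^k)\le2+\sum_{k=1}^N(c^k_j+t_kv^k_j).$$

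We bound the last sum by Theorem 3.1 with $a=\xi$. In view of (5.7), the Jensen slack again absorbs the quadratic term, and

$$Ph_j(\bar x)\le3+3250\ln(mN).$$

The assertion follows from (5.6), since $2\sqrt{12}\cdot3253<C$. □

An objective can be treated as one more constraint.

**Corollary 5.2.** *Let the assumptions of section 1 hold and $\kappa=LD/\epsilon\ge2$. A point of $X$ with $\max_jh_j\le\epsilon$ can be found with $O(\kappa^{2/3}\ln(m\kappa))$ projections. If $f$ is also $L$-Lipschitz on $X$, such a point with $f\le f^*+\epsilon$ can be found with $O(\kappa^{2/3}\ln(m\kappa)\ln\kappa)$ projections onto aggregates of $h_1,\dots,h_m$ and $f-\tau$, $\tau\in\mathbb R$. In the second case the projection routine must report when its set is empty.*

**Proof.** By Theorem 5.1, some $N=O(\kappa^{2/3}\ln(m\kappa))$ gives accuracy $\epsilon/2$ for any consistent system of at most $m+1$ such inequalities. This proves the first assertion.

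For a level $\tau$, run the method with the additional constraint $f-\tau\le0$. Call the run successful if it meets no empty set and its output has violation at most $\epsilon/2$. Every $\tau\ge f^*$ is successful.

Start from the interval $[f(x^0)-LD,\,f(x^0)+LD]$, which contains $f^*$. Bisect it, keeping a successful upper end. The lower end never exceeds $f^*$. After $O(\ln\kappa)$ runs the length is at most $\epsilon/2$, and the output of the run at the upper end has the required properties. □

## 6 Lower bounds and complexity

We first consider methods which know $X$, $f$ and $L$, and learn about $h$ only through subproblems (1.4). The answer to a query $s^k$ consists of some solution $u^k$ and the vector $h(u^k)$. The output may be any point of $X$. The procedure of section 4, with its preliminary subproblem, is of this kind.

**Theorem 6.1.** *Let $N\ge8$ and $N^2\le m\le e^N$. Let $f=0$, let $X$ be the unit ball of $\mathbb R^{N+1}$, and let $L=D=2$. For every deterministic method of this kind using $N$ subproblems, there are a feasible problem and valid answers for which its output $\bar x$ satisfies*

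$$\max_jh_j(\bar x)\ge\frac{LD\ln m}{20N}.$$

**Proof.** Let $p=\lceil4N/\ln m\rceil$. Then $4\le p\le N\le\sqrt m$ and $p\le5N/\ln m$. Start with $I_0=\{1,\dots,m\}$.

Given $s^k$, divide $\{1,\dots,m\}$ into $p$ groups, each containing at most $|I_{k-1}|/p+1$ elements of $I_{k-1}$. Some group $A_k$ has $s^k$-weight at least $1/p$. Answer with the unit vector $u^k=e_k$ and the values

$$h_j(e_k)=-1\quad(j\in A_k),\qquad h_j(e_k)=1/p\quad(j\notin A_k).$$

The aggregate inequality holds, so $e_k$ solves the subproblem. Put $I_k=I_{k-1}\setminus A_k$. Then $|I_k|+p\ge(1-1/p)(|I_{k-1}|+p)$, whence

$$|I_N|+p>me^{-2N/p}\ge\sqrt m\ge p.$$

So there is an index $j^*\in I_N$. Choose $\theta\in\{-1,1\}$ with $\theta\bar x_{N+1}\ge0$ and define

$$h_{j^*}(x)=\frac1p+\theta x_{N+1},$$

$$h_j(x)=-1+\Big(1+\frac1p\Big)\max\big(\{0\}\cup\{x_k:\ k\le N,\ j\notin A_k\}\big),\qquad j\ne j^*.$$

These functions are convex and 2-Lipschitz, and they agree with all the answers. The point $-\theta e_{N+1}$ is feasible. Finally, $h_{j^*}(\bar x)\ge1/p\ge\ln m/(5N)$. □

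Let $\kappa=LD/\epsilon\ge50$ and $m\ge\kappa^3$. Theorem 6.1 applies with $N=\lfloor\kappa\ln m/21\rfloor$. Together with Theorem 4.1, it shows that the number of subproblems which deterministic methods of this kind need for accuracy $\epsilon$, in the worst case over all dimensions, is

$$\Theta\Big(\frac{LD\ln m}{\epsilon}\Big).$$

The order $1/N$ cannot be improved even when $h$ is known and linear, if the output must be a convex combination of the answers. This is the sparsity argument of [10]. Let $X$ be the standard simplex in $\mathbb R^{2N}$, $f=0$ and $h_j(x)=x_j-1/(2N)$. The vertex with the smallest coefficient $s^k_j$ solves (1.4). Any convex combination of $N$ vertices has violation at least $1/(2N)$.

For projections we allow the method to choose both $s^k$ and a point $y^k\in X$. It receives $u^k=\Pi_k(y^k)$, $h(u^k)$ and $h(y^k)$. The construction adapts the hidden chain of [5].

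**Theorem 6.2.** *Let $\nu=N+1$ and $m\ge401\nu^5$, and let $X$ be the unit ball of $\mathbb R^m$. For every method, possibly randomized, that makes $N$ such queries, there is a consistent system of $m$ convex $\sqrt2$-Lipschitz inequalities for which its output $\bar x\in X$ satisfies*

$$\max_jh_j(\bar x)\ge\frac1{5\nu^{3/2}}$$

*with probability at least $1/2$.*

**Proof.** We use a random system, so it suffices to treat deterministic methods. Let $\delta=1/(5\nu^{3/2})$. Choose distinct indices $j_1,\dots,j_\nu$ uniformly at random, and let the symbol $x_{j_0}$ stand for the constant $\nu^{-1/2}$. Define

$$h_{j_i}(x)=\max(-\delta,\ x_{j_{i-1}}-x_{j_i}-3\delta),\qquad i=1,\dots,\nu,$$

and let all other $h_j$ equal $-\delta$. At the unit vector $x^*$ with $x^*_{j_i}=\nu^{-1/2}$, every constraint has the value $-\delta$.

Let $h^{(k)}\le h$ be obtained by replacing $h_{j_i}$ with $-\delta$ for $i>k$. Consider the auxiliary run in which query $k$ is answered using $h^{(k)}$. Write $y^\nu$ for its output, and let $s^\nu$ be any fixed probability vector. In this run $(y^k,s^k)$ depends only on $j_1,\dots,j_{k-1}$. At most $8/\delta^2$ indices $j$ have $|y^k_j|>\delta/2$ or $s^k_j>\delta^2/4$. Hence the event

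$$|y^k_{j_i}|\le\delta/2,\qquad s^k_{j_i}\le\delta^2/4\qquad(1\le k\le i\le\nu) \tag{6.1}$$

fails with probability at most $8\nu^2/(\delta^2(m-\nu))\le1/2$.

Suppose that (6.1) holds, and let $k\le N$. The point $x^*$ satisfies the aggregate constraint strictly, so the auxiliary projection problem has a multiplier $\mu\ge0$. It satisfies $\mu\delta\le\frac12|x^*-y^k|^2\le2$. The optimality condition reads

$$(1+\theta)u^k=y^k-\mu\zeta,$$

where $\theta\ge0$ and $\zeta$ is a subgradient of $\langle s^k,h^{(k)}(\cdot)\rangle$ at $u^k$. We have $|\zeta_{j_k}|\le s^k_{j_k}$ and $\zeta_{j_i}=0$ for $i>k$. By (6.1), $|u^k_{j_i}|\le\delta$ for all $i\ge k$.

It follows that $h$ and $h^{(k)}$ agree at $u^k$ and at $y^k$. Since $h\ge h^{(k)}$, the point $u^k$ is also the projection for the true system. By induction, the true run coincides with the auxiliary one.

The $\nu$ differences $\bar x_{j_{i-1}}-\bar x_{j_i}$ therefore add up to at least $5\nu\delta-\delta/2$. One of them is at least $4\delta$, and the corresponding constraint has value at least $\delta$. □

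## 7 Computing the coefficients

The integral (3.4) need not be evaluated exactly. We count real arithmetic operations, including exponentials, logarithms and the generation of Gaussian variables.

**Theorem 7.1.** *For every $\alpha\in(0,1)$, the methods of sections 4 and 5 have randomized implementations which satisfy the estimates of Theorems 4.1 and 5.1 with probability at least $1-\alpha$. Given $x^0$, each uses $N$ subproblems, $N+1$ evaluations of $h$, and a number of other operations polynomial in $m$, $n$, $N$ and $\ln(1/\alpha)$.*

**Proof.** Form the subproblem with a probability vector $\hat s^k$ such that $\|\hat s^k-s^k\|_1\le N^{-2}$. It is still a relaxation, so the bound $f(u^k)\le f^*$ of section 4 and inequality (5.2) remain true. By (4.1), inequality (4.5) holds as well. Theorem 3.1 is valid for every data sequence, so the dependence of $u^k$ on the samples causes no difficulty.

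The integrand in (3.4), after summation over $\lambda$, is a probability vector. The mean of $M$ independent samples has expected $\ell_1$-error at most $\sqrt{m/M}$. By the bounded differences inequality, $M=O(N^4(m+\ln(N/\alpha)))$ fresh samples give error at most $N^{-2}/2$ with conditional probability at least $1-\alpha/N$.

Each sample requires the minimization in (3.3). In the notation of (2.1), let $y$ be a minimizer and $y'\in K$. Let $q$ and $q'$ be the gradients of $\sigma$ at $z+y$ and $z+y'$. The optimality of $y$ and Pinsker's inequality give

$$\sigma(z+y')-\sigma(z+y)=\langle q,y'-y\rangle+\sum_jq_j\ln\frac{q_j}{q'_j}\ge\frac12\|q-q'\|_1^2.$$

So accuracy $N^{-4}/8$ in the value suffices. As a function of $t$, the objective is convex with an $N$-Lipschitz gradient, on a cube of diameter at most $\sqrt N$. The gradient projection method reaches this accuracy in $O(N^6)$ steps.

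The final weights need only attain their minimum to within $\eta$. This adds one to the bound $3238\ln(mN)$ in the proof of Theorem 3.1, so (3.5) remains true. The quantities (2.4) are found by linear algebra. □

## 8 Lagrangian subproblems and decomposition

When $f$ is Lipschitz, even the one-dimensional search for the multiplier of the aggregate constraint in (1.4) can be avoided.

**Theorem 8.1.** *Let the assumptions of section 1 hold, let $f$ be $L$-Lipschitz on $X$, and let $N\ge3$. Given $x^0\in X$, the solution of $N$ problems*

$$\min_{u\in X}\ \big[s^k_0f(u)+\langle s^k,h(u)\rangle\big],\qquad s^k_0\ge0,\quad s^k\ge0, \tag{8.1}$$

*suffices to find $\bar x\in X$ with*

$$\max\Big(f(\bar x)-f^*,\ \max_jh_j(\bar x)\Big)\le\sqrt{10}\,C\,LD\,\frac{\ln((m+1)N)}N.$$

**Proof.** Consider the problem of minimizing $\tau$ over $(x,\tau)\in X\times[-D,D]$, subject to (1.2) and

$$f(x)-f(x^0)-L\tau\le0.$$

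Its optimal value is $\tau^*=(f^*-f(x^0))/L$. Its constraint functions are $\sqrt2L$-Lipschitz, and its domain has diameter at most $\sqrt5D$.

To solve an aggregate subproblem, take a minimizer of (8.1) and the least $\tau\in[-D,D]$ that satisfies the aggregate inequality with it. Theorem 4.1 then gives a pair $(\bar x,\bar\tau)$ with $\bar\tau\le\tau^*$ and with the stated bound on all $m+1$ constraints. Since $f(x^0)+L\bar\tau\le f^*$, the assertion follows. □

Suppose, finally, that $X$ is a product of sets $X^i$ and that

$$f(x)=\sum_{i=1}^If_i(x_i),\qquad h_j(x)=\sum_{i=1}^Ih_{ji}(x_i).$$

Let $X^i$ be convex and compact with diameter at most $D_i>0$, and let $f_i$ and $h_{ji}$ be convex and $L_i$-Lipschitz on it, with $L_i>0$. In the Euclidean norm defined by $|x|^2=\sum_i(L_i/D_i)|x_i|^2$ one can take $L^2=D^2=\sum_iL_iD_i$.

Problem (8.1) now splits into $I$ independent problems. In each round the coordinator announces prices, and every subsystem returns a minimizer of its own priced cost together with its function values. Put $\kappa=\epsilon^{-1}\sum_iL_iD_i$. For a feasible problem and $\kappa\ge2$, Theorem 8.1 gives accuracy $\epsilon$ after $O(\kappa\ln(m\kappa))$ rounds, compared with $O(\kappa^2\ln(m+1))$ for exponential weights. The subsystem problems are neither smoothed nor regularized.
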